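# Bandit Multi-linear DR-Submodular Maximization without Barriers: A Short Proof and Its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Wan, Zhang, Chen, Sun and Zhang (2023). It says that monotone multi-linear DR-submodular functions on a $d$-dimensional convex body containing the origin can be learned from bandit feedback with $(1-1/e)$-regret $O(\nu d^{4/3}T^{2/3}\log T)$, where $\nu$ is the parameter of a self-concordant barrier. Our algorithm is projected gradient ascent, and its gradient estimator is Lagrange interpolation on a segment. It attains the stronger bound $O(d^{4/3}(T\log T)^{2/3})$, which involves no barrier and no Lipschitz constant. The same algorithm covers the applications to partition matroids and to sequential submodular maximization.

## 1 Introduction

Submodular bandits model repeated decisions whose rewards have diminishing returns and are observed only at the chosen action. Wan et al. (2023) approached them through a continuous problem, in which the actions form a convex body and the rewards are monotone multi-linear DR-submodular functions. Their main theorem (Theorem 3.3 there) gives $\widetilde O(T^{2/3})$ $(1-1/e)$-regret for this problem.

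Their proof imports four tools:

- the regret bound for follow-the-leader with a self-concordant regularizer (Abernethy et al., 2008);
- the ellipsoid smoothing identity;
- facts about Dikin ellipsoids and the growth of barriers;
- the non-oblivious inequality of Zhang et al. (2022).

It also averages the rewards over blocks of rounds and moves the comparator away from the boundary.

In this paper we keep only the non-oblivious inequality, and we prove it. The rest is replaced by one observation. Along any feasible segment, a multi-linear reward has $k$-th derivative at most $(2d)^k$ in absolute value. Its slope at an *endpoint* can therefore be recovered, with small weights, from $O(\log T)$ values on the segment. Such an estimator works even at a boundary point, so nothing has to keep the iterates in the interior, and projected gradient ascent suffices.

**More related works.** The outer structure of our algorithm is known. Gradient ascent is analyzed as in Zinkevich (2003), and separate exploration rounds appear in Awerbuch and Kleinberg (2004). Pedramfar and Aggarwal (2024) give a general reduction from DR-submodular to linear online optimization. Without multi-linearity, this approach gives bandit regret $O(T^{4/5})$ (Pedramfar and Aggarwal, 2026). The closest framework is that of Quinn and Aggarwal (2026), who estimate a linearization by signed observations of feasible actions in combinatorial problems. High-order gradient estimators go back to Fabian (1967) and Polyak and Tsybakov (1990), and our weights are classical Richardson extrapolation weights.

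For set functions, recent bounds are sharper than the partition matroid corollary below. On $n$ elements, Wan and Zhang (2026) obtain $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ for every matroid of rank $k$, and Quinn and Aggarwal (2026) remove the logarithms. Nikolaou and Terzi (2026) obtain a $\sqrt T$ rate under a cardinality constraint. These results do not concern general convex bodies, and we know of no other proof of the continuous theorem.

**Remark on the original algorithm.** Wan et al. state their theorem for an algorithm called $\mathtt{BanditMLSM}$. As printed, it can play points outside the action set; Appendix D gives an example in the plane. We prove their guarantee, for their whole class of instances, with a different algorithm whose actions are always feasible.

### 1.1 Bandit Optimization Model

An oblivious adversary fixes functions $f_1,\dots,f_T:\mathcal K\to[0,M]$, where $T\ge2$. In round $t$ the optimizer plays $y_t\in\mathcal K$ and sees only $f_t(y_t)$. Its regret is
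$$\mathcal R_{1-1/e}(T)=\max_{x^*\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big((1-1/e)f_t(x^*)-f_t(y_t)\big).$$
We scale so that $M=1$. In general, every regret bound is multiplied by $M$.

**Assumption 1.1.** The set $\mathcal K$ is a compact convex subset of a box $\mathcal X=\prod_{i=1}^d[0,a_i]$. It contains $0$ and has nonempty interior.

The original theorem also needs an interior point, for its barrier to exist.

**Definition 1.2.** A polynomial $f$ is *multi-linear* if it has degree at most one in each variable. It is *monotone DR-submodular* on $\mathcal X$ if $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$ in $\mathcal X$, with all inequalities taken coordinatewise.

This is the gradient form of the usual definition by increments. Let $\mathcal F$ be the class of multi-linear monotone DR-submodular functions $f:\mathcal X\to\mathbb R_+$ with $f\le1$ on $\mathcal K$. Wan et al. assume in addition a Lipschitz bound and $f(0)=0$. We need neither.

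### 1.2 Our Results

*Table 1. Bounds on the $(1-1/e)$-regret, up to constant factors.*

| Problem | This paper | Wan et al. (2023) |
|---|---|---|
| Multi-linear DR-submodular (Theorem 3.3) | $d^{4/3}(T\log T)^{2/3}$ | $\nu d^{4/3}T^{2/3}\log T$ |
| Partition matroid, $d=\sum_k r_k\lvert G_k\rvert$ (Corollary 4.2) | $d^{4/3}(T\log T)^{2/3}$ | $d^{5/3}T^{2/3}\log T$ |
| Sequential maximization (Corollary 4.3) | $\lvert G\rvert^{8/3}(T\log T)^{2/3}$ | $\lvert G\rvert^{10/3}T^{2/3}\log T$ |

Every barrier has $\nu\ge1$, so the first row implies the original bound in both $d$ and $T$. Our contributions are the following.

- We prove the main theorem using only calculus, linear algebra, elementary convexity and the Lagrange remainder formula. The complete proof is in Appendices A and B.
- Our estimator tolerates bounded noise, so the discrete applications need no second algorithm.

We do not treat the secondary result of Wan et al. on rewards that are not multi-linear.

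## 2 Preliminary

The lemmas of this section are proved in Appendix A.

### 2.1 A Fixed Exploration Distribution

For a distribution $\mu$ on $\mathcal K$ with mean $c$ and invertible covariance $\Sigma$, write $\langle u,v\rangle_\mu=u^\top\Sigma^{-1}v$, and let $\|\cdot\|_\mu$ be the associated norm. For $b\sim\mu$ and any $w$ we have $\mathbb E[(b-w)(b-c)^\top]=\Sigma$. Hence, for all vectors $g,w,u$,
$$\mathbb E_{b\sim\mu}\big[\langle g,b-w\rangle\,\langle b-c,u\rangle_\mu\big]=\langle g,u\rangle.\tag{1}$$

The next lemma is a form of the theorems of John (1948) and of Kiefer and Wolfowitz (1960). Bubeck et al. (2012) used such a distribution for exploration in linear bandits.

**Lemma 2.1.** There is a finitely supported $\mu$ on $\mathcal K$ with $\|x-c\|_\mu\le\sqrt d$ for all $x\in\mathcal K$.

We fix this $\mu$ from now on.

### 2.2 Non-oblivious Inequality

We use the reward class only through two properties.

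**Lemma 2.2.** Every $f\in\mathcal F$ satisfies the following for all $w,y\in\mathcal K$.

- **(P1)** $f(y)-f(w)\le\langle\nabla f(w),y\rangle$.
- **(P2)** There is a multi-linear $P:[0,1]^d\to[0,2]$ with $f((1-s)w+sy)=P(s,\dots,s)$ for $s\in[0,1]$.

The first property yields the inequality of Zhang et al. (2022), a continuous version of an idea of Filmus and Ward (2014).

**Lemma 2.3.** If a polynomial $f:\mathcal K\to[0,1]$ satisfies (P1), then for all $x,y\in\mathcal K$,
$$(1-1/e)f(y)-f(x)\le\int_0^1e^{z-1}\langle\nabla f(zx),y-x\rangle\,dz.$$

## 3 Bandit Monotone Multi-linear DR-Submodular Maximization

By Lemma 2.3, it suffices to estimate $\nabla f_t$ at points $w=zx$. By (1), it suffices for this to estimate the slope of $f_t$ at $w$ towards a random point $b\sim\mu$. We do so by interpolation on the segment from $w$ to $b$. Put
$$m=\min\{d,\lceil\log_2T\rceil\},\qquad s_j=\frac{j^2}{2dm}\in[0,\tfrac12]\quad(0\le j\le m),$$
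$$\lambda_j=\frac1{s_j}\prod_{i\in[m]\setminus\{j\}}\frac{i^2}{i^2-j^2}\quad(1\le j\le m),\qquad\lambda_0=-\sum_{j=1}^m\lambda_j,\qquad\Lambda=\sum_{j=0}^m|\lambda_j|.$$
The quadratic spacing keeps $\Lambda$ small. Equal spacing would make it exponential in $m$.

**Lemma 3.1.** We have $\Lambda\le14dm$. If a polynomial $f$ satisfies (P2), then for all $w,b\in\mathcal K$,
$$\Big|\sum_{j=0}^m\lambda_jf\big((1-s_j)w+s_jb\big)-\langle\nabla f(w),b-w\rangle\Big|\le\frac{2d}T.$$

An exploration round samples one term of this sum.

---

**Algorithm 1** $\mathtt{SegmentAscent}(\varepsilon,\eta,\mu)$

Set $x_1=c$. For $t=1,\dots,T$:

1. With probability $1-\varepsilon$, play $y_t=x_t$ and set $v_t=0$.
2. Otherwise, draw independently $z\sim\mathrm{Unif}[0,1]$, $b\sim\mu$, and $j\in\{0,\dots,m\}$ with probability $|\lambda_j|/\Lambda$. Play $y_t=(1-s_j)zx_t+s_jb$, observe $Y_t=f_t(y_t)$, and set
$$v_t=\operatorname{sgn}(\lambda_j)\,e^{z-1}\,Y_t\,(b-c).$$
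3. Let $x_{t+1}$ be the point of $\mathcal K$ nearest to $x_t+\eta v_t$ in the norm $\|\cdot\|_\mu$.

---

Every action is a convex combination of $0$, $x_t$ and $b$, so it lies in $\mathcal K$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds.

**Lemma 3.2.** For every $t$ and every $x^*\in\mathcal K$:

- (i) $(1-1/e)f_t(x^*)-f_t(x_t)\le\dfrac\Lambda\varepsilon\,\mathbb E_t\langle v_t,x^*-x_t\rangle_\mu+\dfrac{4d^2}T$;
- (ii) $\mathbb E_t\|v_t\|_\mu^2\le\varepsilon d$.

The usual telescoping argument for gradient ascent now gives the theorem. The proofs for this section are in Appendix B.

**Theorem 3.3.** Let $\mathcal K$ satisfy Assumption 1.1 and let $f_1,\dots,f_T\in\mathcal F$. Set $B=d^{4/3}(mT)^{2/3}$, $\varepsilon=\min\{1,B/T\}$ and $\eta=(\varepsilon T)^{-1/2}$. Then Algorithm 1 satisfies
$$\mathcal R_{1-1/e}(T)\le19B\le19\,d^{4/3}\,T^{2/3}\lceil\log_2T\rceil^{2/3}.$$
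The bound holds more generally for polynomials $f_t:\mathcal K\to[0,1]$ satisfying (P1) and (P2). It also holds if $Y_t\in[0,1]$ is random, with conditional mean $f_t(y_t)$ given all preceding draws.

**About the computational complexity.** The distribution $\mu$ is computed once, and each exploration round then costs one projection. For a general body, the distribution of Lemma 2.1 may be expensive to find. If a $\nu$-self-concordant barrier is supplied, as in Wan et al., its Hessian at its minimizer gives an explicit substitute. The regret is then $O(\nu^{2/3}d^{4/3}(T\log T)^{2/3})$, still within the original bound (Remark B.1).

## 4 Applications on Submodular Full-Bandit

### 4.1 Reduction Framework

We use the extension to a product of simplexes from Wan et al. There are $n$ slots, and slot $i$ has a finite nonempty set of options $O_i$. Let $V=\{(i,a):a\in O_i\}$ and $d=|V|$. An *assignment* is a subset of $V$ with at most one pair from each slot. Put
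$$\mathcal K=\Big\{x\in\mathbb R_+^V:\ \sum_{a\in O_i}x_{i,a}\le1\text{ for every }i\Big\}.$$
For $x\in\mathcal K$, draw an assignment $S\sim\mathrm{EXT}(x)$ as follows. Independently for each slot $i$, include $(i,a)$ with probability $x_{i,a}$, and leave the slot empty with the remaining probability.

**Lemma 4.1.** Let $h:2^V\to\mathbb R_+$ be monotone and submodular, with $h\le1$ on assignments. Then $f(x)=\mathbb E_{S\sim\mathrm{EXT}(x)}h(S)$ is a polynomial satisfying (P1) and (P2).

The proof is in Appendix C. Given such rewards $h_t$, run Algorithm 1, play $S_t\sim\mathrm{EXT}(y_t)$, and return $Y_t=h_t(S_t)$. The extension $f_t$ agrees with $h_t$ at the indicator vector of each assignment. By Theorem 3.3, the $(1-1/e)$-regret against the best assignment is $O(d^{4/3}(T\log T)^{2/3})$.

### 4.2 Partition Matroid Constraint

The ground set is split into parts $G_1,\dots,G_K$, and a feasible set has at most $r_k$ elements of $G_k$. Create $r_k$ slots with option set $G_k$. For a monotone submodular reward $g$, put
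$$h(S)=g(\{a:(i,a)\in S\text{ for some }i\}).$$
This function is monotone submodular, and the sets of options used by assignments are exactly the feasible sets.

**Corollary 4.2.** Bandit monotone submodular maximization over a partition matroid admits $(1-1/e)$-regret $O\big((\sum_kr_k|G_k|)^{4/3}(T\log T)^{2/3}\big)$.

### 4.3 Sequential Submodular Maximization

In this problem of Niazadeh et al. (2021), an action is a list $(a_1,\dots,a_{|G|})$ of elements of $G$. Its reward is $\sum_k\omega_kg_k(\{a_1,\dots,a_k\})$, where $\omega_k\ge0$ and each $g_k$ is monotone submodular. As in Wan et al., entries may repeat, and $G$ contains a dummy element $\circ$ of zero marginal gain.

Create one slot per position, with options $G\setminus\{\circ\}$, and show $\circ$ in empty slots. Then $d\le|G|^2$, and the reward is the monotone submodular function
$$h(S)=\sum_k\omega_k\,g_k(\{a:(i,a)\in S\text{ for some }i\le k\}).$$

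**Corollary 4.3.** Bandit sequential submodular maximization admits $(1-1/e)$-regret $O\big(|G|^{8/3}(T\log T)^{2/3}\big)$.

## 5 Conclusion

The $\widetilde O(T^{2/3})$ bound for multi-linear DR-submodular bandits follows from projected gradient ascent and a one-dimensional interpolation formula. Multi-linearity is used only to control the reward along segments. We leave open whether the exponent $2/3$ can be lowered on general convex bodies with polynomial dependence on $d$.

## Appendix A. Technical Lemmas

**Proof of Lemma 2.1.** Choose a finitely supported $\mu$ maximizing $\det\Sigma$. The maximum exists because the moments $(\mathbb Eb,\mathbb Ebb^\top)$ range over the compact set $\operatorname{conv}\{(x,xx^\top):x\in\mathcal K\}$. It is positive because $\mathcal K$ has nonempty interior.

For $x\in\mathcal K$ and $\tau\in[0,1]$, the mixture $(1-\tau)\mu+\tau\delta_x$ has covariance $(1-\tau)\big(\Sigma+\tau(x-c)(x-c)^\top\big)$, whose determinant is
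$$(1-\tau)^d\big(1+\tau\|x-c\|_\mu^2\big)\det\Sigma.$$
By maximality, the derivative at $\tau=0$ is nonpositive. Thus $\|x-c\|_\mu^2\le d$. ∎

**Proof of Lemma 2.2.** Let $u=(y-w)^+$, so that $w+u$ and $y-u$ are the coordinatewise maximum and minimum of $w$ and $y$. The gradient is nonnegative and nonincreasing, and $0\le u\le y$. Hence
$$f(y)-f(w)\le f(w+u)-f(w)\le\langle\nabla f(w),u\rangle\le\langle\nabla f(w),y\rangle,$$
which is (P1).

For (P2), let $P(\sigma)$ be the value of $f$ at the point with coordinates $(1-\sigma_i)w_i+\sigma_iy_i$. This is multi-linear in $\sigma$. For $\sigma\in[0,1]^d$, monotonicity and then diminishing returns (applied at $y-u\le w$) give
$$0\le P(\sigma)\le f(w+u)\le f(w)+f(y)-f(y-u)\le2.\qquad∎$$

**Proof of Lemma 2.3.** By (P1) at $w=zx$,
$$e^{z-1}\langle\nabla f(zx),y-x\rangle\ge e^{z-1}\big(f(y)-f(zx)-\langle\nabla f(zx),x\rangle\big)=\frac{d}{dz}\Big[e^{z-1}\big(f(y)-f(zx)\big)\Big].$$
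Integrate over $[0,1]$ and use $f(0)\ge0$. ∎

## Appendix B. Missing Proofs in Section 3

**Proof of Lemma 3.1.** *The weights.* With products over $i\in[m]\setminus\{j\}$,
$$\prod i^2=\frac{(m!)^2}{j^2},\qquad\prod|i-j|=(j-1)!\,(m-j)!,\qquad\prod(i+j)=\frac{(m+j)!}{2j\cdot j!}.$$
So $s_j|\lambda_j|=2\binom{2m}{m+j}\big/\binom{2m}m\le2$ for $j\ge1$. Therefore
$$\Lambda\le2\sum_{j=1}^m\frac2{s_j}\le8dm\cdot\frac{\pi^2}6<14dm.$$

*The derivatives.* By (P2), $\phi(s):=f((1-s)w+sb)=P(s,\dots,s)$, where $|P-1|\le1$ on the cube. A partial derivative of a multi-linear function is again multi-linear and is a difference of two of its values on the cube. Each differentiation therefore at most doubles the maximum absolute value. Since $\phi^{(k)}$ is a sum of $d^k$ partial derivatives of order $k$,
$$|\phi^{(k)}|\le(2d)^k\quad\text{on }[0,1],\qquad k\ge1.$$

*The error.* Consider the polynomial
$$\psi(s)=\frac{\phi(s)-\phi(0)}s=\int_0^1\phi'(\theta s)\,d\theta.$$
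It satisfies $\psi(0)=\langle\nabla f(w),b-w\rangle$, and $|\psi^{(m)}|\le(2d)^{m+1}/(m+1)$ on $[0,1]$. Let $p$ be the polynomial of degree less than $m$ that agrees with $\psi$ at $s_1,\dots,s_m$. Lagrange's formula gives
$$p(0)=\sum_{j=1}^ms_j\lambda_j\psi(s_j)=\sum_{j=0}^m\lambda_j\phi(s_j).$$
If $m=d$, then $p=\psi$ because $\deg\psi<d$, and there is no error. Otherwise $2^m\ge T$, and the Lagrange remainder formula gives
$$|\psi(0)-p(0)|\le\frac{\max_{[0,1]}|\psi^{(m)}|}{m!}\,s_1\cdots s_m\le\frac{2d}{m+1}\cdot\frac{m!}{m^m}\le\frac{2d}{2^m}\le\frac{2d}T.$$
Here we used $m!/m^m\le2^{1-m}$, which follows by induction from $(1+1/m)^m\ge2$. ∎

**Proof of Lemma 3.2.** Put $u=x^*-x_t$. Condition on the past, on round $t$ being an exploration round, and on $z$ and $b$. The mean of $\Lambda\operatorname{sgn}(\lambda_j)Y_t$ is then
$$\sum_{j=0}^m\lambda_jf_t\big((1-s_j)zx_t+s_jb\big).$$
By Lemma 3.1, this is within $2d/T$ of $\langle\nabla f_t(zx_t),b-zx_t\rangle$. By Lemma 2.1, $|e^{z-1}\langle b-c,u\rangle_\mu|\le\sqrt d\cdot2\sqrt d=2d$. Averaging over $b$ and $z$ and using (1), we get
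$$\begin{aligned}\frac\Lambda\varepsilon\,\mathbb E_t\langle v_t,u\rangle_\mu+\frac{4d^2}T&\ge\int_0^1e^{z-1}\,\mathbb E_{b\sim\mu}\big[\langle\nabla f_t(zx_t),b-zx_t\rangle\langle b-c,u\rangle_\mu\big]\,dz\\&=\int_0^1e^{z-1}\langle\nabla f_t(zx_t),u\rangle\,dz.\end{aligned}$$
Lemma 2.3 now gives (i). For (ii), note that $\|v_t\|_\mu^2\le\|b-c\|_\mu^2\le d$ in an exploration round, and $v_t=0$ otherwise. ∎

**Proof of Theorem 3.3.** The regret never exceeds $T$, so we may assume $B<T$. Then $\varepsilon=B/T$ and $T>d^4m^2$, which gives $B\ge d^2$.

Fix $x^*\in\mathcal K$. Projection onto $\mathcal K$ does not increase the distance to $x^*$, so
$$\|x_{t+1}-x^*\|_\mu^2\le\|x_t-x^*\|_\mu^2-2\eta\langle v_t,x^*-x_t\rangle_\mu+\eta^2\|v_t\|_\mu^2.$$
Sum over $t$, and use $\|x_1-x^*\|_\mu^2\le d$ and Lemma 3.2(ii):
$$\mathbb E\sum_{t=1}^T\langle v_t,x^*-x_t\rangle_\mu\le\frac d{2\eta}+\frac{\eta\varepsilon dT}2=d\sqrt{\varepsilon T}.$$
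Rewards lie in $[0,1]$, so $\mathbb E_tf_t(y_t)\ge f_t(x_t)-\varepsilon$. Together with Lemma 3.2(i) and $\Lambda\le14dm$, this yields
$$\mathcal R_{1-1/e}(T)\le\varepsilon T+14d^2m\sqrt{T/\varepsilon}+4d^2=B+14B+4d^2\le19B.\tag{2}$$
The argument used only (P1), (P2), the range of $f_t$, and the range and conditional mean of $Y_t$. The two extensions in the statement follow. ∎

**Remark B.1 (using a given barrier).** Theorem 3.3 does not depend on this remark. Let $c$ minimize a $\nu$-self-concordant barrier $\Phi$ of $\mathcal K$, and put $H=(\nabla^2\Phi(c))^{-1/2}$ and $\kappa=\nu+2\sqrt\nu\le3\nu$. By Nesterov (2004, Theorem 4.2.6),
$$c+H\mathbb B_d\subseteq\mathcal K\subseteq c+\kappa H\mathbb B_d,$$
where $\mathbb B_d$ is the Euclidean unit ball.

Take $\mu$ uniform on the $2d$ points $c\pm He_i$. Then $\Sigma=H^2/d$, so $\|b-c\|_\mu=\sqrt d$ on the support of $\mu$, and $\|x-c\|_\mu\le\kappa\sqrt d$ on $\mathcal K$. With $\eta=\kappa(\varepsilon T)^{-1/2}$, the same proof replaces the first bound in (2) by
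$$\varepsilon T+14\kappa d^2m\sqrt{T/\varepsilon}+4\kappa d^2.$$
Choosing $\varepsilon=\min\{1,\kappa^{2/3}B/T\}$ gives regret at most $19\kappa^{2/3}B$.

## Appendix C. Missing Proofs in Section 4

The first half of the proof is the standard marginal-gain argument. See Zhang et al. (2026) for a study of a closely related extension.

**Proof of Lemma 4.1.** The function $f$ is a polynomial that is affine in the block of variables belonging to any one slot. Let $S\sim\mathrm{EXT}(w)$ and $S'\sim\mathrm{EXT}(y)$ be independent, and let $S_{-i}$ be $S$ with slot $i$ emptied. For $v=(i,a)$,
$$\partial_vf(w)=\mathbb E\big[h(S_{-i}\cup\{v\})-h(S_{-i})\big]\ge\mathbb E\big[h(S\cup\{v\})-h(S)\big].$$
The inequality uses submodularity when $v\notin S$ and monotonicity when $v\in S$. Since $\Pr(v\in S')=y_v$,
$$\langle\nabla f(w),y\rangle\ge\mathbb E\sum_{v\in S'}\big[h(S\cup\{v\})-h(S)\big]\ge\mathbb E\big[h(S\cup S')-h(S)\big]\ge f(y)-f(w).$$
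This is (P1).

For (P2), let $P(\sigma)$ be the value of $f$ at the point with coordinates $(1-\sigma_i)w_{i,a}+\sigma_iy_{i,a}$. For $\sigma\in[0,1]^n$ this point lies in $\mathcal K$, so $P(\sigma)\in[0,1]$. The function $P$ is multi-linear in $n\le d$ variables, and we may add $d-n$ unused ones. ∎

## Appendix D. Remark on the Original Exploration Step

$\mathtt{BanditMLSM}$ plays points $z(x+\langle Hv,e_i\rangle e_i)$, where $x$ is the current iterate, $H=(\nabla^2\Phi(x))^{-1/2}$, and $v$ is a random unit vector. The proof of Lemma 3.2 in Wan et al. asserts that $x+\langle Hv,e_i\rangle e_i$ lies in the Dikin ellipsoid $x+H\mathbb B_d$. This can fail when the ellipsoid is not aligned with the coordinate axes.

Take $\mathcal K=\{0\le x_1\le1,\ 0\le x_2-x_1\le1/10\}$ with its logarithmic barrier. The first iterate is $x=(1/2,11/20)$, where the Hessian form is $8h_1^2+800(h_2-h_1)^2$. Thus $(1,1)/\sqrt8=Hv$ for a unit vector $v$. For this $v$ and $i=1$, the played point $y$ satisfies
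$$y_2-y_1=z\Big(\frac1{20}-\frac1{\sqrt8}\Big)<0\qquad\text{for every }z>0.$$
The sign is the same for all nearby $v$. So the first exploration round leaves $\mathcal K$ with positive probability.
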